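\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\fstar}{f^*}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\scrE}{\mathscr{E}}
\newcommand{\Htot}{\calH^{\oplus M}}
\newcommand{\kmin}{\kappa_M}
\newcommand{\boldone}{\boldsymbol{1}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}

\title{A Short Proof of the Fast Learning Rate of\\
Non-Sparse Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
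In this paper, we give a short proof of Suzuki's fast learning rate for
Multiple Kernel Learning (MKL) with an arbitrary mixed-norm regularizer.
The original proof goes through entropy numbers, chaining, peeling and
Talagrand's concentration inequality. We use none of these. The sup-norm
assumption of the theorem makes point evaluations short vectors in a family
of Hilbert norms. An elementary moment count then bounds the Rademacher
complexity of one fixed ball, and the textbook global Rademacher bound
finishes the proof. The result is also somewhat stronger than the original:
the constants are explicit, and the $M\log(M)/n$ term, where $M$ is the
number of kernels and $n$ the sample size, disappears.
\end{abstract}

\section{Introduction}

Multiple Kernel Learning (MKL), introduced by \citet{Lanckriet04}, chooses a
combination of $M$ candidate kernels from the data. It can be written as the
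fitting of a sum $f_1+\dots+f_M$, with one component in each reproducing
kernel Hilbert space (RKHS), under a penalty on the vector of RKHS norms.
The $\ell_1$-norm of this vector favors sparse solutions, and the
$\ell_p$-norms with $p>1$ favor dense ones.

The first analyses of MKL gave global bounds, which have order $1/\sqrt n$.
\citet{Cortes10} obtained such bounds for $\ell_p$-MKL by counting the terms
in moments of Rademacher sums. Faster rates were reached by localization.
\citet{KY10} and \citet{SS13} treated sparse targets. \citet{KB11} treated
$\ell_p$-MKL without sparsity, assuming uncorrelated RKHSs when $p<2$.
\citet[Theorem~1]{Suzuki11} proved a general bound that allows any mixed
norm, correlated RKHSs, and a different complexity for each RKHS. That
theorem is our subject.

Suzuki's proof is the only one we know in this generality. It converts
eigenvalue decay into entropy numbers, transfers these to the empirical
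measure, and invokes a chaining bound. It continues with a peeling argument,
a union bound over the kernels, and three applications of Talagrand's
concentration inequality, together with symmetrization and contraction.

In this paper, we keep only symmetrization and contraction from this list,
and the only concentration result we need is McDiarmid's inequality. There
are two observations.
\begin{itemize}
\item The assumed sup-norm inequality bounds point evaluation in each of the
Hilbert norms $(a^2\|h\|_{L_2}^2+b^2\|h\|_{\calH_m}^2)^{1/2}$. The Rademacher
process on $\calH_m$ is therefore a random signed sum of vectors of known
length.
\item We bound this process by a linear combination of $\|h\|_{L_2}$ and
$\|h\|_{\calH_m}$ in which \emph{only the coefficient of the $L_2$-norm is
random}. When the kernels are added up, the random coefficients enter through
a sum of squares. Linearity of expectation then replaces the union bound, and
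no $\log(M)$ arises.
\end{itemize}

Several ingredients are borrowed. The reduction to two events and the
linearization of the sup-norm inequality are from \citet{Suzuki11}. Bounds
that are linear in the two norms, with deterministic coefficients, are
central to \citet{KY10}. Merging the two norms into one Hilbert norm is a
standard device for a single kernel \citep{Mendelson02}, and \citet{FS20}
combine Hilbert space methods with a sup-norm embedding in that setting.
Moment bounds of Khintchine type were used for MKL by \citet{Cortes10} and
\citet{KB11}. The second observation is analogous to the thresholding
arguments used for Gaussian widths in $\ell_1$ geometry
\citep{GLMP07,CRPW12}. To our knowledge, it has not been applied to this
problem before.

\section{Preliminary}

This section recalls the setting of \citet{Suzuki11}.

\subsection{Problem Formulation}

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be i.i.d.\ with law $P$ on
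$\calX\times\Real$. We write $P_n$ for the empirical measure, $\Pi$ for the
law of $x_1$, and $\|\cdot\|_2$ for the norm of $L_2(\Pi)$. Let
$\calH_1,\dots,\calH_M$ be RKHSs on $\calX$, not all zero, with measurable
kernels $k_1,\dots,k_M$. An element $f=(f_1,\dots,f_M)$ of
$\Htot=\calH_1\oplus\dots\oplus\calH_M$ is also regarded as the function
$\sum_m f_m$.

Fix a norm $\|\cdot\|_\psi$ on $\Real^M$, with dual norm
$\|\cdot\|_{\psi^*}$, and put
$\|f\|_\psi:=\|(\|f_m\|_{\calH_m})_{m=1}^M\|_\psi$. As in the original paper,
$f\mapsto\|f\|_\psi$ is required to satisfy the triangle inequality. For
$\lambda>0$, the $\psi$-norm MKL estimator is
\begin{equation}
\fhat\in\mathop{\arg\min}_{f\in\Htot}\;
\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2+\lambda\|f\|_\psi^2 .
\label{eq:mkl}
\end{equation}

\subsection{Notations and Assumptions}

We keep Suzuki's names and numbering for the assumptions.

\begin{Assumption}[Realizable Assumption]\label{A1}
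$\EE[Y|X]=\fstar(X)$ for some $\fstar\in\Htot$, and
$\epsilon:=Y-\fstar(X)$ satisfies $|\epsilon|\le L$ almost surely.
\end{Assumption}

\begin{Assumption}[Kernel Assumption]\label{A2}
Every $\calH_m$ is separable, and $k_m(x,x)\le1$ for all $x$.
\end{Assumption}

\begin{Assumption}[Spectral Assumption]\label{A3}
For some $c>0$ and $s_1,\dots,s_M\in(0,1)$, the $\ell$-th largest eigenvalue
of the integral operator of $k_m$ on $L_2(\Pi)$ is at most
$c\,\ell^{-1/s_m}$.
\end{Assumption}

\begin{Assumption}[Incoherence Assumption]\label{A4}
The largest constant $\kmin$ such that
$\kmin\sum_m\|f_m\|_2^2\le\|f\|_2^2$ for all $f\in\Htot$ is positive.
\end{Assumption}

\begin{Assumption}[Embedded Assumption]\label{A5}
With exponents $s_m\in(0,1)$ and a constant $C_1>0$,
\[
\|h\|_\infty\le C_1\|h\|_2^{1-s_m}\|h\|_{\calH_m}^{s_m}
\qquad(h\in\calH_m,\ m=1,\dots,M).
\]
\end{Assumption}

In the original theorem, Assumptions \ref{A3} and \ref{A5} share the same
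exponents. We never use Assumption~\ref{A3}. Assumption~\ref{A2} gives
$\|h\|_2\le\|h\|_\infty\le\|h\|_{\calH_m}$, and testing Assumption~\ref{A4}
on a single component gives $\kmin\le1$.\footnote{We take $\|\cdot\|_\infty$
to be the supremum over $\calX$. If Assumption~\ref{A5} is given for the
essential supremum, separability makes it hold pointwise after one $\Pi$-null
set is removed from $\calX$.}

\paragraph{Remark.}
In the display (A5) of \citet{Suzuki11}, the exponents $s_m$ and $1-s_m$ are
interchanged. This is a misprint. The form above is the one used in the
proofs of that paper (its Appendix~D) and the one stated in
\citet[Assumption~4]{SS13}. Appendix~\ref{app:misprint} shows that the
theorem would be false with the interchanged exponents.

\section{Convergence Rate of $\psi$-norm MKL}

Given positive reals $r_1,\dots,r_M$, which may depend on $n$, let
\[
\alpha_1:=3\Bigl(\sum_{m=1}^M\frac{r_m^{-2s_m}}{n}\Bigr)^{\frac12},\qquad
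\alpha_2:=3\Bigl\|\Bigl(\frac{s_mr_m^{1-s_m}}{\sqrt n}\Bigr)_{m=1}^M
\Bigr\|_{\psi^*},\qquad
q:=\Bigl\lceil\frac{2}{1-\max_m s_m}\Bigr\rceil .
\]
We prove the learning rate in the following form.

\begin{Theorem}\label{th:main}
Let Assumptions \ref{A1}, \ref{A2}, \ref{A4} and \ref{A5} hold, and let
$\lambda\ge(\alpha_2/\alpha_1)^2$. If $t,t'>0$ and
\begin{equation}
8C_1^2\sqrt{n(q+t')}\;\alpha_1^2\le\kmin ,
\label{eq:cond}
\end{equation}
then with probability at least $1-e^{-t}-e^{-t'}$,
\begin{equation}
\|\fhat-\fstar\|_2^2\le
\frac{32C_1^2L^2(q+t)}{\kmin}\,\alpha_1^2+4\lambda\|\fstar\|_\psi^2 .
\label{eq:main}
\end{equation}
\end{Theorem}

The proof is in Appendices \ref{app:basic}--\ref{app:events}. The original
statement involves in addition $\eta(t):=\max(1,\sqrt t,t/\sqrt n)$ and
\[
\beta_1:=3\Biggl(\sum_{m=1}^M
\frac{r_m^{-\frac{2s_m(3-s_m)}{1+s_m}}}{n^{\frac{2}{1+s_m}}}\Biggr)^{\frac12},
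\qquad
\beta_2:=3\Biggl\|\Biggl(
\frac{s_mr_m^{\frac{(1-s_m)^2}{1+s_m}}}{n^{\frac1{1+s_m}}}\Biggr)_{m=1}^M
\Biggr\|_{\psi^*}.
\]
These quantities only strengthen the hypotheses and enlarge the bound, so
that statement follows in full.

\begin{Corollary}[Theorem 1 of \citealp{Suzuki11}]\label{cor:suzuki}
Let Assumptions \ref{A1}--\ref{A5} hold, let
$\lambda\ge(\alpha_2/\alpha_1)^2+(\beta_2/\beta_1)^2$, and put
$\phi:=2\sqrt q\,C_1\max(C_1,L)$. Suppose that $t\ge1$, $t'>0$,
$\log(M)\le\sqrt n$ and
\[
\frac{4\phi\sqrt n}{\kmin}
\max\Bigl\{\alpha_1^2,\beta_1^2,\frac{M\log(M)}{n}\Bigr\}\eta(t')
\le\frac1{12}.
\]
Then with probability at least $1-e^{-t}-e^{-t'}$,
\[
\|\fhat-\fstar\|_2^2\le\frac{24\eta(t)^2\phi^2}{\kmin}
\Bigl(\alpha_1^2+\beta_1^2+\frac{M\log(M)}{n}\Bigr)
+4\lambda\|\fstar\|_\psi^2 .
\]
This includes the choice
$\lambda=(\alpha_2/\alpha_1)^2+(\beta_2/\beta_1)^2$.
\end{Corollary}

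\begin{proof}
We have $q+u\le2q\,\eta(u)^2$ for all $u>0$. Hence
$8C_1^2\sqrt{q+t'}\le48\phi\,\eta(t')$, so the hypothesis implies
\eqref{eq:cond}. Likewise $32C_1^2L^2(q+t)\le24\phi^2\eta(t)^2$, so
\eqref{eq:main} implies the conclusion.
\end{proof}

The constant $\phi$ depends only on $\max_m s_m$, $C_1$ and $L$. In
particular, it hides no further dependence on the number of kernels.

\section{Analysis on Homogeneous Settings}

To compare the two bounds concretely, we specialize to equal exponents. Let
$\boldone=(1,\dots,1)\in\Real^M$.

\begin{Corollary}\label{cor:hom}
Let Assumptions \ref{A1}, \ref{A2}, \ref{A4} and \ref{A5} hold with $s_m=s$
for all $m$. Let $R>0$ satisfy $\|\fstar\|_\psi\le R$, and set
\[
\varrho:=M^{\frac{1-s}{1+s}}n^{-\frac1{1+s}}
(\|\boldone\|_{\psi^*}R)^{\frac{2s}{1+s}},\qquad \lambda:=\varrho/R^2 .
\]
If $t,t'>0$ and $72C_1^2\sqrt{n(q+t')}\,\varrho\le\kmin$, then with
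probability at least $1-e^{-t}-e^{-t'}$,
\[
\|\fhat-\fstar\|_2^2\le
\Bigl(\frac{288C_1^2L^2(q+t)}{\kmin}+4\Bigr)\varrho .
\]
\end{Corollary}

\begin{proof}
In Theorem~\ref{th:main}, take
$r_m=\bigl(M/(\sqrt n\,\|\boldone\|_{\psi^*}R)\bigr)^{1/(1+s)}$ for all $m$.
Then $\alpha_1^2=9\varrho$ and
$(\alpha_2/\alpha_1)^2=s^2\lambda\le\lambda$.
\end{proof}

\paragraph{Comparison with Existing Bounds}
For $\ell_p$-MKL, $\|\boldone\|_{\psi^*}=M^{1-1/p}$ and
$\varrho=n^{-\frac1{1+s}}M^{1-\frac{2s}{p(1+s)}}R^{\frac{2s}{1+s}}$.
\citet{Suzuki11} gives an upper bound of order $\varrho+M\log(M)/n$ and, for
isotropic norms under further conditions, a minimax lower bound of order
$\varrho$. That paper closes by asking whether the extra term can be
improved. Corollary~\ref{cor:hom} removes it under the stated condition on
the sample size.

\section{Conclusion and Future Work}

We have derived the fast learning rate of $\psi$-norm MKL from the global
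Rademacher bound on a single ball. The Embedded Assumption controls both the
size of the functions in that ball and its complexity, so no entropy estimate
is needed. Like the original theorem, our result requires
$\sqrt n\,\alpha_1^2$ to be small compared with $\kmin$. It would be
interesting to find an equally short argument beyond this range.

\appendix

\section{Basic Propositions}\label{app:basic}

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of
the sample. For a class $\calG$ of functions on $\calX$, put
$R_n(\calG):=\EE\sup_{g\in\calG}\frac1n\sum_i\sigma_ig(x_i)$. The first
proposition is the usual global Rademacher bound for a Lipschitz loss. It is
the only result that we take from the literature.

\begin{Proposition}\label{prop:rad}
Let $\calG$ be a class of measurable functions $\calX\to[-D,D]$ that is
separable in the sup-norm. Let $\Psi(z,u)$ be measurable and such that, for
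$P$-almost every $z=(x,y)$, the map $\Psi(z,\cdot)$ vanishes at $0$ and is
$\Lambda$-Lipschitz on $[-D,D]$. Then for each $t>0$, with probability at
least $1-e^{-t}$,
\[
\sup_{g\in\calG}\,(P-P_n)\Psi(z,g(x))\le
\Lambda\Bigl(2R_n(\calG)+D\sqrt{2t/n}\Bigr).
\]
\end{Proposition}

Indeed, changing one observation moves the supremum by at most
$2\Lambda D/n$. By the inequality of \citet{McDiarmid89}, it exceeds its mean
by more than $\Lambda D\sqrt{2t/n}$ with probability at most $e^{-t}$. The
mean is at most $2\Lambda R_n(\calG)$ by symmetrization and contraction
\citep[Lemmas 26.2 and 26.9]{SSBD14}.

The second proposition is a weak form of Khintchine's inequality, with its
classical proof.

\begin{Proposition}\label{prop:moment}
If $v_1,\dots,v_n$ are vectors of norm at most $V$ in a real Hilbert space
and $q\ge1$ is an integer, then
$\EE\|n^{-1/2}\sum_i\sigma_iv_i\|^{2q}\le(qV^2)^q$.
\end{Proposition}

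\begin{proof}
Expand $(\sum_{i,j}\sigma_i\sigma_j\langle v_i,v_j\rangle)^q$. Each term is
at most $V^{2q}$ in absolute value, and has mean zero unless its $2q$ indices
can be split into pairs of equal indices. The number of such terms is at most
$1\cdot3\cdots(2q-1)\,n^q\le q^qn^q$, by the AM--GM inequality.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Define a norm on $\Htot$ and its unit ball by
\[
\|g\|_\lambda^2:=\|g\|_2^2+\lambda\|g\|_\psi^2,\qquad
\calB:=\{g\in\Htot\mid\|g\|_\lambda\le1\}.
\]
Put $\delta(t):=2C_1\alpha_1\sqrt{(q+t)/\kmin}$, and consider the events
\begin{align*}
\scrE_1&:=\bigl\{P_n(\epsilon g)\le L\delta(t)\|g\|_\lambda
\ \text{ for all }g\in\Htot\bigr\},\\
\scrE_2&:=\bigl\{(P-P_n)g^2\le\tfrac14\|g\|_\lambda^2
\ \text{ for all }g\in\Htot\bigr\}.
\end{align*}
The next lemma is proved in Appendix~\ref{app:events}.

\begin{Lemma}\label{lem:events}
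Under the hypotheses of Theorem~\ref{th:main},
$\Pr(\scrE_1)\ge1-e^{-t}$ and $\Pr(\scrE_2)\ge1-e^{-t'}$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $g=\fhat-\fstar$. Comparing the objective \eqref{eq:mkl} at $\fhat$ and
at $\fstar$ gives
\[
P_ng^2+\lambda\|\fhat\|_\psi^2\le2P_n(\epsilon g)+\lambda\|\fstar\|_\psi^2 .
\]
By the triangle inequality,
$\|\fhat\|_\psi^2\ge\frac12\|g\|_\psi^2-\|\fstar\|_\psi^2$. Thus, on
$\scrE_1\cap\scrE_2$,
\begin{align*}
\|g\|_2^2+\tfrac\lambda2\|g\|_\psi^2
&\le\tfrac14\|g\|_\lambda^2+2L\delta(t)\|g\|_\lambda
+2\lambda\|\fstar\|_\psi^2\\
&\le\tfrac12\|g\|_\lambda^2+4L^2\delta(t)^2+2\lambda\|\fstar\|_\psi^2 .
\end{align*}
The left side equals $\frac12\|g\|_2^2+\frac12\|g\|_\lambda^2$. Hence
$\|g\|_2^2\le8L^2\delta(t)^2+4\lambda\|\fstar\|_\psi^2$, which is
\eqref{eq:main}.
\end{proof}

\section{Bounding the Probabilities of $\scrE_1$ and $\scrE_2$}
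\label{app:events}

Both events are controlled by one estimate for the ball $\calB$.

\begin{Lemma}\label{lem:ball}
Let Assumptions \ref{A2}, \ref{A4} and \ref{A5} hold, let
$\lambda\ge(\alpha_2/\alpha_1)^2$, and put
$D:=\frac13C_1\alpha_1\sqrt{2n/\kmin}$. Then
\[
\sup_{g\in\calB}\|g\|_\infty\le D,\qquad R_n(\calB)\le2D\sqrt{q/n}.
\]
\end{Lemma}

\begin{proof}
Write $a_m=r_m^{-s_m}$ and $b_m=s_mr_m^{1-s_m}$. Then
$D=C_1(\frac2{\kmin}\sum_ma_m^2)^{1/2}$, and the condition on $\lambda$ reads
$\|b\|_{\psi^*}\le(\lambda\sum_ma_m^2)^{1/2}$. For $h\in\calH_m$ and $w\ge1$,
define
\[
U_m(h;w):=w\,a_m\|h\|_2+b_m\|h\|_{\calH_m}.
\]

\noindent\emph{Step 1 (two deterministic inequalities).}
For every $\rho>0$, Assumption~\ref{A5} and the weighted AM--GM inequality
give $\|h\|_\infty\le C_1\rho^{-s_m}(\|h\|_2+s_m\rho\|h\|_{\calH_m})$. With
$\rho=r_m/w$, this is
\begin{equation}
\|h\|_\infty\le C_1w^{-(1-s_m)}\,U_m(h;w).
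\label{eq:sup}
\end{equation}
Next, let $g\in\calB$ and $w_1,\dots,w_M\ge1$. The Cauchy--Schwarz
inequality, Assumption~\ref{A4} and the definition of the dual norm give
\begin{equation}
\sum_mU_m(g_m;w_m)
\le\Bigl(\sum_mw_m^2a_m^2\Bigr)^{\frac12}\frac{\|g\|_2}{\sqrt{\kmin}}
+\|b\|_{\psi^*}\|g\|_\psi
\le\Bigl(\frac2{\kmin}\sum_mw_m^2a_m^2\Bigr)^{\frac12}.
\label{eq:sum}
\end{equation}
The last step uses the condition on $\lambda$, together with
$\kmin\le1\le w_m$ and $\|g\|_2+\sqrt\lambda\|g\|_\psi\le\sqrt2$. Taking all
weights equal to $1$ in \eqref{eq:sup} and \eqref{eq:sum} shows that
$\|g\|_\infty\le D$.

\medskip
\noindent\emph{Step 2 (one kernel).}
Fix $x_1,\dots,x_n$, so that only the signs are random. Put
$\xi(h):=n^{-1/2}\sum_i\sigma_ih(x_i)$ and $K:=C_1\sqrt{2q}$, and define the
random weight
\[
W_m:=\inf\{w\ge1\mid\xi(h)\le K\,U_m(h;w)\ \text{for all }h\in\calH_m\}.
\]
The infimum is attained whenever it is finite. We claim that
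\begin{equation}
\Pr(W_m>w)\le w^{-4}\qquad(w\ge1).
\label{eq:tail}
\end{equation}
Fix $w$ and equip $\calH_m$ with the equivalent Hilbert norm
\[
N(h):=\bigl(w^2a_m^2\|h\|_2^2+b_m^2\|h\|_{\calH_m}^2\bigr)^{\frac12},
\qquad\text{so that}\qquad N(h)\le U_m(h;w)\le\sqrt2\,N(h).
\]
By \eqref{eq:sup}, evaluation at $x_i$ is represented in this Hilbert space
by a vector $v_i$ with $N(v_i)\le\sqrt2\,C_1w^{-(1-s_m)}$. So $\xi$ is
represented by $S=n^{-1/2}\sum_i\sigma_iv_i$, and $\xi(h)\le N(S)\,U_m(h;w)$
for all $h$. Consequently $W_m>w$ implies $N(S)>K$. Markov's inequality and
Proposition~\ref{prop:moment} now give
\[
\Pr(W_m>w)\le K^{-2q}\,\EE N(S)^{2q}\le w^{-2q(1-s_m)}\le w^{-4},
\]
by the choice of $q$. This proves \eqref{eq:tail}. In particular, $W_m$ is
finite and
\[
\EE W_m^2=1+\int_1^\infty2w\Pr(W_m>w)\,\mathrm{d}w\le2 .
\]

\noindent\emph{Step 3 (all kernels).}
For $g\in\calB$ we have $\xi(g)=\sum_m\xi(g_m)\le K\sum_mU_m(g_m;W_m)$. By
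\eqref{eq:sum} with $w_m=W_m$ and Jensen's inequality,
\[
\EE\sup_{g\in\calB}\xi(g)
\le K\Bigl(\frac2{\kmin}\sum_ma_m^2\,\EE W_m^2\Bigr)^{\frac12}
\le2\sqrt q\,D .
\]
Divide by $\sqrt n$ and average over $x_1,\dots,x_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:events}]
By homogeneity, it is enough to prove
$P_n(\epsilon g)\le L\delta(t)$ and $(P-P_n)g^2\le\frac14$ uniformly over
$\calB$, with the stated probabilities. This class is separable in the
sup-norm by Assumption~\ref{A2}. For $u>0$, Lemma~\ref{lem:ball} and the
Cauchy--Schwarz inequality give
\[
2R_n(\calB)+D\sqrt{2u/n}\le\frac{D}{\sqrt n}\bigl(4\sqrt q+\sqrt{2u}\bigr)
\le D\sqrt{18(q+u)/n}=\delta(u).
\]
Apply Proposition~\ref{prop:rad} to the functions $-\epsilon g$, with
$\Lambda=L$. Since $P(\epsilon g)=0$, we get
$\sup_{g\in\calB}P_n(\epsilon g)\le L\delta(t)$ with probability at least
$1-e^{-t}$. Then apply it to the functions $g^2$, with $\Lambda=2D$. With
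probability at least $1-e^{-t'}$,
\[
\sup_{g\in\calB}(P-P_n)g^2\le2D\delta(t')
=\frac{4\sqrt2}{3}\cdot\frac{C_1^2\sqrt{n(q+t')}\,\alpha_1^2}{\kmin}
\le\frac{\sqrt2}{6}<\frac14,
\]
by \eqref{eq:cond}.
\end{proof}

\section{The Exponents in the Embedded Assumption}\label{app:misprint}

This appendix is not part of the proof. It shows that no constant $\phi$
depending only on $\{s_m\},c,C_1,L$ makes Corollary~\ref{cor:suzuki} true
under the misprinted condition
$\|h\|_\infty\le C_1\|h\|_{\calH_m}^{1-s_m}\|h\|_2^{s_m}$.

Take $M=1$, $\|\cdot\|_\psi=|\cdot|$, $s_1=1/4$, $\calX=\{0,1\}$ and
$\Pi(\{1\})=p:=1/(2n)$. Let $h(x)=p^{1/6}x$ and $k_1(x,x')=h(x)h(x')$. Then
$\calH_1$ is spanned by $h$, with $\|h\|_{\calH_1}=1$, $\|h\|_2=p^{2/3}$ and
$\|h\|_\infty=p^{1/6}$. Let $\fstar=nh$ and $\epsilon=0$. Assumptions
\ref{A1}--\ref{A4} and the misprinted condition hold with
$c=C_1=L=\kmin=1$.

Choose $r_1=n^{-3/4}$ and $t=t'=2$. Then
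\[
\alpha_1^2=9n^{-5/8},\qquad\beta_1^2=9n^{-31/40},\qquad
\lambda:=(\alpha_2/\alpha_1)^2+(\beta_2/\beta_1)^2=n^{-3/2}/8 .
\]
For any fixed $\phi$, the remaining hypotheses hold for large $n$, and the
asserted bound is $\frac12n^{1/2}+o(1)$. However, with probability
$(1-p)^n\ge\frac12>2e^{-2}$, all $x_i$ equal $0$. In that case $\fhat=0$ and
$\|\fhat-\fstar\|_2^2=2^{-4/3}n^{2/3}$, which exceeds the bound for large
$n$.

\end{document}
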